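# Online Control of Linear Systems under Unbounded Noise in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a linear system with unknown convex costs, driven by exchangeable noise whose distribution is unknown and need not have any finite moment. The existing $\widetilde O(\sqrt T)$ regret bound for unbounded noise requires a fourth moment. We show that this is the price of competing with a controller that knows *when* the outliers occur. Against the best linear controller that knows all the noise values but not their order, the minimax regret is $\Theta(\hat\sigma^2\sqrt T)$ for convex costs and $\Theta(\hat\sigma^2\log T)$ for strongly convex costs, where $\hat\sigma^2$ is the realized mean square of the noise. Finite variance therefore suffices for these rates in pseudo-regret. Although the benchmark is linear, attaining them requires nonlinear control.

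## 1 Introduction

We consider the regulation of a known linear system when each cost function is disclosed only after the input has been chosen. In this problem, called online control, an algorithm is compared with the best stabilizing linear feedback in hindsight (Cohen et al., 2018; Agarwal et al., 2019a).

Most of the literature assumes bounded disturbances. Motivated by outliers in power systems, Ito and Tsuchiya (2024) obtained $\widetilde O(\sqrt T)$ regret under a finite fourth moment. They also obtained polylogarithmic regret for sub-Gaussian noise and strongly convex, smooth costs. The fourth moment enters because the gradient of the cost with respect to a gain matrix is quadratic in the noise. It excludes common outlier models, including every non-Gaussian stable distribution.

An outlier gives the hindsight benchmark two advantages. The benchmark knows its *value*, of which the learner may have seen no precedent. It also knows its *time*, and hence which cost functions will apply to it. We ask which advantage makes heavy tails expensive. To separate them, we give the benchmark all the noise values and hide only their order. It turns out that the minimax regret then depends on the noise only through its total energy, whether that energy is spread over all rounds or concentrated in one.

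**Table 1.** Bounds for known systems and unknown costs. Here s.c., exch., and h.p. stand for strongly convex, exchangeable with unknown distribution, and high probability.

| Reference | Noise | Costs | Criterion | Bound |
|---|---|---|---|---|
| Kumar et al. (2023) | bounded | convex | regret | $O(\sqrt T)$ |
| Xu (2026) | bounded | s.c. | regret | $O(\log T)$ |
| Ito and Tsuchiya (2024), version 1 | known distribution, finite variance | convex | pseudo-regret | $O(\sqrt T(\log T)^{2.25})$ |
| Ito and Tsuchiya (2024) | finite fourth moment | convex | regret, h.p. | $O(\sqrt T(\log T)^3)$ |
| Ito and Tsuchiya (2024) | sub-Gaussian | s.c., smooth | regret, h.p. | $O((\log T)^8)$ |
| **Theorems 4, 12** | exch., no moments | convex | random-order regret | $\Theta(\hat\sigma^2\sqrt T)$ |
| **Theorems 11, 12** | exch., no moments | s.c. | random-order regret | $\Theta(\hat\sigma^2\log T)$ |
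| **Theorem 6** | exch., finite variance | convex, time-invariant | expected regret | $O(\sqrt{T\log T})$ |

### 1.1 Contributions

1. We determine the minimax order of the *random-order regret* for convex and for strongly convex costs. The algorithm needs no information about the noise, not even its scale. Under a $p$th moment bound, this regret can be guaranteed sublinear exactly when $p>4/3$ for convex costs and $p>1$ for strongly convex costs. The rate-optimal algorithm is not computationally efficient. For convex costs, a polynomial-time version loses only a factor $\sqrt{\log T}$.
2. For the usual regret in expectation, we show that moments above the second matter only through the time variation of the costs.
3. We show that every algorithm whose input is affine in the latest noise value can suffer pseudo-regret $\Omega(T^{2/p})$ under a $p$th moment bound. Under finite variance this is linear in $T$.

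### 1.2 Related Work

The closest work is Ito and Tsuchiya (2024), whose cost class and benchmark class we adopt. Their bound for convex costs allows arbitrary dependence in the noise and holds with high probability, so our results do not subsume it. The first version of their paper bounds the pseudo-regret under finite variance. That algorithm differentiates expected costs and therefore needs the noise distribution.

For bounded disturbances, Kumar et al. (2023) removed the logarithmic factors from the bound of Agarwal et al. (2019a). Fast rates are due to Agarwal et al. (2019b), Simchowitz (2020), and Xu (2026). In online convex optimization with stochastic gradients having $q\in(1,2]$ moments, the optimal regret is of order $T^{1/q}$ (Liu, 2025). For gain matrices we have $q=p/2$, so that approach gives nothing at $p=2$. Garber et al. (2020) study randomly permuted losses, whereas our costs stay in adversarial order.

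Our algorithm runs a separate learner for each context and updates it even in rounds where that context did not occur. This idea comes from online Markov decision processes (Even-Dar et al., 2009) and contextual bandits (Balseiro et al., 2019; Neu and Olkhovskaya, 2020). Neu and Olkhovskaya analyze such learners with an independent copy of the context. Random order provides no such copy, and our contexts interact through the dynamics, so we use an insertion argument instead (Lemma 8). Nonlinear disturbance feedback also appears in system level synthesis (Ho, 2020).

*Notation:* The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Euclidean projection onto $\mathcal M$ by $\Pi_{\mathcal M}$. We write $a_{s:t}=(a_s,\dots,a_t)$, which is empty if $s>t$. Unless stated otherwise, $C$ and the factor hidden in $\lesssim$ depend only on the parameters $\kappa,\gamma,\|B\|,G_c$ introduced below. Throughout, $T\ge3$.

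## 2 Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$
where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and $A,B$ are known. The costs $c_0,\dots,c_{T-1}$ are fixed in advance. The controller chooses $u_t$ knowing $x_{0:t}$ and the functions $c_{0:t-1}$, and so it also knows $w_{0:t-1}$. With $z_t:=(x_t,u_t)$, its total cost is $J_T:=\sum_{t=0}^{T-1}c_t(z_t)$.

**Definition 1.** Let $\kappa\ge1$ and $\gamma\in(0,1)$. A gain $K$ is $(\kappa,\gamma)$-strongly stable if $A_K:=A-BK=QPQ^{-1}$ for some complex matrices with $\|P\|\le1-\gamma$, and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. ♢

Let $\mathcal K$ be the set of such gains, and suppose that some $K_0\in\mathcal K$ is given. Each $K\in\mathcal K$ satisfies $\|A_K^i\|\le\kappa^2(1-\gamma)^i$. We write $z_t^K$ and $J_T(K)$ for the trajectory and total cost under $u_t=-Kx_t$. The usual regret is
$$\mathrm{Regret}_T:=J_T-\min_{K\in\mathcal K}J_T(K).$$

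**Assumption 1.** Each $c_t$ is convex and differentiable, with $\|\nabla_xc_t(x,u)\|\le G_c\|x\|$ and $\|\nabla_uc_t(x,u)\|\le G_c\|u\|$. ♢

We normalize $c_t(0)=0$. Then $\|\nabla c_t(z)\|\le G_c\|z\|$ and $0\le c_t(z)\le G_c\|z\|^2/2$.

**Assumption 2.** The distribution of $w_{0:T-1}$ is invariant under permutations. ♢

This covers all i.i.d. noise, including noise that is biased, degenerate, or not integrable.

Given the realized noise values, let $\mathbb E_\pi$ denote the average over the $T!$ runs obtained by permuting them while the costs stay in place. For a randomized algorithm, it also averages over the internal randomness. Under Assumption 2, $\mathbb E_\pi$ is the conditional expectation given the unordered list of values. Set
$$\|X\|_\pi:=(\mathbb E_\pi\|X\|^2)^{1/2},\qquad \hat\sigma_p:=\Big(\frac1T\sum_{t=0}^{T-1}\|w_t\|^p\Big)^{1/p},\qquad\hat\sigma:=\hat\sigma_2 .$$

**Definition 2.** The random-order regret is
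$$\mathrm{Regret}^{\rm ro}_T:=\mathbb E_\pi[J_T]-\min_{K\in\mathcal K}\mathbb E_\pi[J_T(K)].\qquad ♢$$

This quantity is finite without moment assumptions, and the minimizing gain may depend on all the noise values. Under Assumption 2 and finite variance, its mean lies between the pseudo-regret and the expected regret:
$$\mathbb E[J_T]-\min_{K\in\mathcal K}\mathbb E[J_T(K)]\ \le\ \mathbb E[\mathrm{Regret}^{\rm ro}_T]\ \le\ \mathbb E[\mathrm{Regret}_T]. \tag{2}$$

## 3 Preliminaries

This section introduces the nonlinear policies on which the algorithm is built. Put
$$\rho:=1-\gamma/2,\qquad H:=\lceil2\gamma^{-1}\log T\rceil,$$
so that $\rho^H\le1/T$. Write $a_t:=w_{t-1}$, with $a_t:=0$ for $t\le0$. The noise history known at time $t$ is then $a_{1:t}$.

### 3.1 Plan Policies

Fix a context length $L$ and a plan length $N$. At time $t\ge L$, the *context* is $\omega_t:=a_{t-L+1:t}$. The controller selects a *plan* $m_t=(m_t^{[0]},\dots,m_t^{[N-1]})\in(\mathbb R^{n_u})^N$ from the Euclidean ball
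$$\mathcal M(\omega_t):=\Big\{m:\|m\|\le\frac{4\kappa^3}{\gamma}\sum_{i=0}^{L-1}\rho^i\|a_{t-i}\|\Big\}.$$
We set $m_t:=0$ for $t<L$. The input is
$$u_t=-K_0x_t+v_t,\qquad v_t:=\sum_{i=0}^{N-1}\rho^im_{t-i}^{[i]}. \tag{3}$$
The geometric weights play the role of the weighted norm in Kumar et al. (2023).

### 3.2 Transfer Matrices

**Lemma 3.** There are known matrices $\Lambda_i,\Gamma_i$ with $\|\Lambda_i\|,\|\Gamma_i\|\lesssim\rho^i$ such that, under (3),
$$z_t=\sum_{s=1}^t(\Lambda_{t-s}a_s+\Gamma_{t-s}m_s). \tag{4}$$
However the plans are selected, $\|m_t\|_\pi\lesssim\hat\sigma$ and $\|z_t\|_\pi\lesssim\hat\sigma$. ♢

*Proof.* We have $x_t=\sum_{s\le t}A_{K_0}^{t-s}a_s+\sum_{s<t}A_{K_0}^{t-1-s}Bv_s$. Thus $m_s$ contributes $\sum_{j<\min\{i,N\}}A_{K_0}^{i-1-j}B\rho^jm_s^{[j]}$ to $x_{s+i}$. Since $\sum_{j<i}(1-\gamma)^{i-1-j}\rho^j\le2\rho^i/\gamma$, this and (3) give (4). The last claims follow from $\|a_s\|_\pi=\hat\sigma$ and Minkowski's inequality. ∎

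## 4 Regret Analysis for General Convex Costs

On seeing a context, the controller simulates what would have happened had that context arrived at each earlier time. We call these simulations *rehearsals*. It then runs online gradient descent (OGD) along the rehearsals and uses the last iterate as its plan.

> **Algorithm 1: Online Control by Rehearsal**
>
> **Input:** lengths $L,N$, delay $D\ge0$, nonincreasing learning rates $\eta_r>0$.
>
> At each time $t$, apply (3). For $t\ge L$, compute $m_t$ as follows.
>
> 1. Split the history as $a_{1:t}=(y_{1:t-L},\omega)$.
> 2. For $L\le s\le\tau<t$, define
> $$a^s_{1:\tau}:=(y_{1:s-L},\ \omega,\ y_{s-L+1:\tau-L}),\qquad g_{s,\tau}:=\Gamma_{\tau-s}^\top\nabla c_\tau\big(z_\tau(a^s_{1:\tau})\big).$$
> Here $z_\tau(\cdot)$ is the state–input pair that Algorithm 1 itself produces at time $\tau$ on the given history.
> 3. Set $\mu_L:=0$. For $r=L,\dots,t-1$, set
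> $$\mu_{r+1}:=\Pi_{\mathcal M(\omega)}(\mu_r-\eta_r\hat g_r),\qquad\hat g_r:=\sum_{(s,\tau)\in P_r}g_{s,\tau},$$
> where $P_r:=\{(s,\tau):L\le s\le\tau\le s+H,\ \max\{\tau,s+D\}=r\}$.
> 4. Set $m_t:=\mu_t$.

Step 2 involves only costs and plans at times $\tau<t$. Hence the algorithm is causal and is well defined by induction on $t$. Also, $\mu_r$ is a function of $\omega$ and $y_{1:r-L}$ that does not depend on $t$. We use two configurations:
$$\text{(I)}\ \ (L,N,D)=(H,1,0),\qquad\qquad\text{(II)}\ \ (L,N,D)=(1,H,2H).$$

### 4.1 Main Result

**Theorem 4.** Under Assumption 1, the following hold for every list of noise values.

(i) In configuration (I) with $\eta_r\equiv T^{-1/2}$,
$$\mathrm{Regret}_T^{\rm ro}\lesssim\hat\sigma^2\sqrt T.$$

(ii) In configuration (II) with $\eta_r\equiv(HT)^{-1/2}$,
$$\mathrm{Regret}_T^{\rm ro}\lesssim\hat\sigma^2\sqrt{T\log T}.$$
For fixed dimensions, this version uses $O(T^2\log T)$ gradient evaluations and $O(T^2(\log T)^2)$ further operations in total. ♢

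**Corollary 5.** Suppose that Assumptions 1 and 2 hold and that $\mathbb E\|w_0\|^p\le\sigma_w^p$ for some $p\in(0,2]$. For any $\delta\in(0,1]$, the algorithm of Theorem 4(i) satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}_T^{\rm ro}\lesssim\sigma_w^2\,\delta^{-2/p}\,T^{2/p-1/2}.$$
If $p=2$, its pseudo-regret is $\lesssim\sigma_w^2\sqrt T$. ♢

*Proof.* Apply Markov's inequality to $(T\hat\sigma^2)^{p/2}\le\sum_t\|w_t\|^p$. The last claim follows from (2). ∎

The next theorem bounds the effect of revealing the order to the benchmark as well.

**Theorem 6.** Let $c_0,\dots,c_{T-1}$ and a reference cost $\bar c$ satisfy Assumption 1 and vanish at the origin. Put $d_t:=\sup_{z\ne0}|c_t(z)-\bar c(z)|/\|z\|^2$. For every $p\in[2,4]$, both algorithms of Theorem 4 satisfy
$$\mathbb E_\pi[\mathrm{Regret}_T]\lesssim\hat\sigma^2\sqrt{T\log T}+\hat\sigma_p^2\Big(1+\sum_{t=0}^{T-1}d_t^{p/2}\Big)^{2/p}\log T, \tag{5}$$
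where the constant may also depend on $n_x$ and $n_u$. ♢

The proof is in Appendix A. The algorithms use neither $\bar c$ nor $p$. Under Assumption 2, the choice $p=4$, $\bar c=0$ gives expected regret $O(\sqrt T\log T)$ for arbitrary costs and a finite fourth moment. For a time-invariant cost, the choice $p=2$ gives $O(\sqrt{T\log T})$ under finite variance alone.

The next three subsections prepare the proof of Theorem 4. In them, the noise values and a gain $K\in\mathcal K$ are fixed.

### 4.2 Sufficiency of Plan Policies

Following Agarwal et al. (2019a), let $M^{[i]}:=(K_0-K)A_K^i$, so that $\|M^{[i]}\|\le2\kappa^3(1-\gamma)^i$. Define
$$m^*(\omega_t):=\sum_{i=0}^{H-1}M^{[i]}a_{t-i}\ \ \text{in (I)},\qquad m^*(\omega_t):=(\rho^{-i}M^{[i]}a_t)_{i=0}^{H-1}\ \ \text{in (II)}.$$
Let $v_t^*,z_t^*,J_T^*$ refer to the policy (3) with plans $m_t^*:=m^*(\omega_t)$ for $t\ge L$.

**Lemma 7.** We have $m^*(\omega)\in\mathcal M(\omega)$ and $\mathbb E_\pi|J_T^*-J_T(K)|\lesssim\hat\sigma^2\log T$. ♢

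*Proof.* Membership is immediate in (I). In (II), it follows from $\sum_{i\ge0}((1-\gamma)/\rho)^i\le2/\gamma$.

The feedback $K$ corresponds to $u_t=-K_0x_t+v_t^K$ with $v_t^K=\sum_{i\ge0}M^{[i]}a_{t-i}$. In both configurations, $v_t^*=\sum_{i<H}M^{[i]}a_{t-i}$ for $t\ge L$, and $v_t^*=0$ for $t<L$. By the stability of $A_{K_0}$,
$$\sum_{t<T}\|z_t^*-z_t^K\|_\pi\lesssim\sum_{t<T}\|v_t^*-v_t^K\|_\pi\lesssim\hat\sigma(T\rho^H+L)\lesssim\hat\sigma\log T.$$
Moreover, $|c_t(z)-c_t(z')|\le G_c(\|z\|+\|z'\|)\|z-z'\|$ and $\|z_t^*\|_\pi,\|z_t^K\|_\pi\lesssim\hat\sigma$. The Cauchy–Schwarz inequality finishes the proof. ∎

If $L\ge T$, then $J_T=J_T^*$ and Lemma 7 already gives Theorems 4 and 11. We assume $L<T$ from now on.

### 4.3 From Actual Costs to Rehearsals

Let $a=(y_{1:T-L},\omega)$ be a uniformly random ordering of the noise values. Define $g_{s,\tau}$ and $\mu_r$ by Algorithm 1 with $t=T$. Put $\mu^*:=m^*(\omega)$ and
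$$R:=\sum_{L\le s\le\tau\le T-1}\langle g_{s,\tau},\mu_s-\mu^*\rangle .$$
In the actual run, every round may have a different context. The following lemma replaces them all by the single context $\omega$.

**Lemma 8.** We have $\mathbb E_\pi[J_T-J_T^*]\le\mathbb E_\pi[R]$. Moreover, for $L\le s\le\tau\le T-1$,
$$\|g_{s,\tau}\|_\pi\lesssim\rho^{\tau-s}\hat\sigma,\qquad\|\mu_s-\mu^*\|_\pi=\|m_s-m_s^*\|_\pi\lesssim\hat\sigma. \tag{6}$$
♢

*Proof.* By convexity and (4),
$$J_T-J_T^*\le\sum_{\tau<T}\langle\nabla c_\tau(z_\tau),z_\tau-z_\tau^*\rangle=\sum_{L\le s\le\tau\le T-1}\big\langle\Gamma_{\tau-s}^\top\nabla c_\tau(z_\tau),\,m_s-m_s^*\big\rangle. \tag{7}$$
Fix $s$. The sequence $a^s:=(y_{1:s-L},\omega,y_{s-L+1:T-L})$ arises from $a$ by a fixed permutation of positions. It is therefore also a uniformly random ordering.

On $a^s$, the history at time $s$ is $(y_{1:s-L},\omega)$. At that time the algorithm thus selects $\mu_s$ and the comparator selects $\mu^*$. Consequently, the triples
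$$\big(\Gamma_{\tau-s}^\top\nabla c_\tau(z_\tau),\,m_s,\,m_s^*\big)\qquad\text{and}\qquad(g_{s,\tau},\,\mu_s,\,\mu^*)$$
are the same function evaluated at $a$ and at $a^s$, and they have the same distribution. Taking expectations term by term in (7) proves the first claim. Lemma 3 and Assumption 1 then give (6). ∎

The gradient with respect to a plan grows only linearly in the noise. This is why (6) involves no fourth moment.

### 4.4 Bound by Online Gradient Descent

The quantity $R$ is the regret of OGD with delayed gradients. We bound it by standard arguments (Zinkevich, 2003; Hazan et al., 2007; Quanrud and Khashabi, 2015).

**Proposition 9.** With the convention $1/\eta_{L-1}:=0$,
$$\mathbb E_\pi[R]\le\frac12\sum_{r=L}^{T-1}\Big(\frac1{\eta_r}-\frac1{\eta_{r-1}}\Big)\|\mu_r-\mu^*\|_\pi^2+C\hat\sigma^2(1+D)\Big(1+\sum_{r=L}^{T-1}\eta_r\Big). \tag{8}$$
♢

*Proof.* The sets $P_L,\dots,P_{T-1}$ are disjoint. A pair $(s,\tau)$ in the sum $R$ that belongs to none of them has $\tau-s>H$ or $s\ge T-D$. By (6), such pairs contribute at most $C\hat\sigma^2(T\rho^H+D)\le C\hat\sigma^2(1+D)$ to $\mathbb E_\pi[R]$. The other pairs sum to
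$$\sum_{r=L}^{T-1}\langle\hat g_r,\mu_r-\mu^*\rangle+\sum_{r=L}^{T-1}\sum_{(s,\tau)\in P_r}\langle g_{s,\tau},\mu_s-\mu_r\rangle. \tag{9}$$

A pair in $P_r$ with lag $i=\tau-s$ has $s=r-\max\{i,D\}$. Hence $P_r$ contains at most one pair of each lag, and (6) gives $\|\hat g_r\|_\pi\lesssim\hat\sigma$. Projections are nonexpansive, so such a pair satisfies $\|\mu_s-\mu_r\|_\pi\lesssim\max\{i,D\}\eta_s\hat\sigma$. The expectation of the second sum in (9) is therefore at most
$$C\hat\sigma^2\sum_s\eta_s\sum_{i\ge0}\rho^i\max\{i,D\}\lesssim\hat\sigma^2(1+D)\sum_s\eta_s .$$

For the first sum, $\mu^*\in\mathcal M(\omega)$ implies
$$\langle\hat g_r,\mu_r-\mu^*\rangle\le\frac{\|\mu_r-\mu^*\|^2-\|\mu_{r+1}-\mu^*\|^2}{2\eta_r}+\frac{\eta_r}2\|\hat g_r\|^2 .$$
Summing over $r$ and taking expectations yields (8). ∎

### 4.5 Proof of Theorem 4

For a constant learning rate $\eta$, Lemmas 7 and 8 and Proposition 9 give
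$$\mathbb E_\pi[J_T]-\mathbb E_\pi[J_T(K)]\lesssim\hat\sigma^2\Big(\log T+\frac1\eta+(1+D)(1+\eta T)\Big)$$
for every $K\in\mathcal K$. Substituting $D$ and $\eta$ proves both regret bounds.

It remains to count operations in (II). Write the iterates as $\mu_r(\omega;y)$. Every pair used to compute $\mu_r$ has $s\le r-1-2H$ and $\tau\le r-1-H$. Thus $\mu_r(\omega;y)$ depends on $y$ only through $y_{1:r-H-2}$.

Let $y$ be the actual history. A rehearsal $a^s_{1:\tau}$ with $\tau\le s+H$ agrees with $y$ before position $s$. Its plan at any time $j\le\tau$ is therefore $\mu_j(a^s_j;y)$, and $a_j^s$ is an observed noise value.

So it suffices to maintain the table $\{\mu_j(a_l;y):j,l\le t\}$, filling new entries in increasing order of $j$. Each of the at most $T^2$ entries needs at most one rehearsal. That rehearsal coincides with the actual run up to time $s-1$ and continues for $H+1$ steps, which takes $H+1$ gradients and $O(H^2)$ operations. ∎

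## 5 Regret Analysis for Strongly Convex Costs

We now show that curvature improves the rate to $\log T$.

**Assumption 10.** There is $\alpha>0$ such that $c_t(z')\ge c_t(z)+\langle\nabla c_t(z),z'-z\rangle+\frac\alpha2\|z'-z\|^2$ for all $t,z,z'$. ♢

Constants in this section may depend on $\alpha$. We need neither smooth costs, nor nondegenerate noise, nor a diagonalizable closed loop.

**Theorem 11.** Suppose that Assumptions 1 and 10 hold, and let $\tilde\alpha:=\alpha/(2\kappa^2)$. In configuration (I) with $\eta_r=1/(\tilde\alpha(r-L+1))$, Algorithm 1 satisfies, for every list of noise values,
$$\mathrm{Regret}_T^{\rm ro}\lesssim\hat\sigma^2\log T\qquad\text{and}\qquad\mathbb E_\pi[J_T]\le\Big(1+\frac{C\log T}T\Big)\min_{K\in\mathcal K}\mathbb E_\pi[J_T(K)].\qquad♢$$

*Proof.* Strong convexity allows us to subtract $\frac\alpha2\sum_{s<T}\|z_s-z_s^*\|^2$ from the right-hand side of (7). Since $N=1$, we have $m_s-m_s^*=(u_s-u_s^*)+K_0(x_s-x_s^*)$. Hence $\|m_s-m_s^*\|^2\le2\kappa^2\|z_s-z_s^*\|^2$, and (6) gives
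$$\mathbb E_\pi[J_T-J_T^*]\le\mathbb E_\pi[R]-\frac{\tilde\alpha}2\sum_{s=L}^{T-1}\|\mu_s-\mu^*\|_\pi^2 .$$
The negative term cancels the first sum in (8). What remains is $\lesssim\hat\sigma^2\log T$, and Lemma 7 proves the first claim.

For the second, $a_t=x_t^K-A_Kx_{t-1}^K$ and $\|A_K\|\le\kappa^2$ imply
$$(T-1)\hat\sigma^2\le4\kappa^4\sum_{t<T}\|x_t^K\|_\pi^2\le\frac{8\kappa^4}\alpha\,\mathbb E_\pi[J_T(K)]$$
for every $K\in\mathcal K$. Combine this with the first claim. ∎

The multiplicative bound applies even to Cauchy noise. Under the assumptions of Corollary 5, the random-order regret is $\lesssim\sigma_w^2\delta^{-2/p}T^{2/p-1}\log T$ with probability at least $1-\delta$. For $p=2$, the pseudo-regret is $\lesssim\sigma_w^2\log T$.

## 6 Lower Bounds

Both lower bounds use the two-state system
$$x_{t+1,1}=\zeta_t,\qquad x_{t+1,2}=x_{t,1}+u_t,\qquad w_t=(\zeta_t,0), \tag{10}$$
with $(\kappa,\gamma)=(1,1/4)$. For $k\in[1/4,3/4]$, the gain $K=(k,0)$ has $\|A_K\|=1-k$ and belongs to $\mathcal K$. Below, $b>0$ and $T_0$ are absolute constants, and algorithms may be randomized. The proofs are in Appendices B and C.

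**Theorem 12.** Let $T\ge T_0$, $W>0$, and $1\le n\le T$. Suppose that the noise values are $n$ copies of $(W,0)$ and $T-n$ zeros. For every algorithm, even one that knows these values:

(i) some costs satisfying Assumption 1 with $G_c=2$ force $\mathrm{Regret}_T^{\rm ro}\ge b\,\hat\sigma^2\sqrt T$;

(ii) some costs that also satisfy Assumption 10 with $\alpha=1/2$ force $\mathrm{Regret}_T^{\rm ro}\ge b\,\hat\sigma^2\log T$. ♢

Thus Theorems 4(i) and 11 are optimal in $T$ and $\hat\sigma$. The moment exponents are optimal too. Let the $\zeta_t$ be i.i.d., equal to $T^{1/p}$ with probability $1/T$ and to zero otherwise. Then $\mathbb E\|w_t\|^p=1$. With probability at least $1/e$, we have $n=1$ and $\hat\sigma^2=T^{2/p-1}$. On that event, the lower bounds are $bT^{2/p-1/2}$ and $bT^{2/p-1}\log T$, which gives the thresholds $p=4/3$ and $p=1$.

Call an algorithm *affine* if $u_t$ is an affine function of $w_{t-1}$ once the costs, the internal randomness, and $w_{0:t-2}$ are fixed. The disturbance-action algorithms of Agarwal et al. (2019a,b) and Ito and Tsuchiya (2024) are affine. They remain so under gradient clipping or any learning rate computed from past gradients.

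**Theorem 13.** Let $p\ge2$ and $T\ge T_0$. There is a time-invariant cost, satisfying Assumptions 1 and 10 with $G_c=2$ and $\alpha=1$, with the following property. Every affine algorithm, even one that knows the cost, has pseudo-regret at least $b\,T^{2/p}$ for some symmetric i.i.d. noise with $\mathbb E\|w_t\|^p\le1$. ♢

For $p=2$, affine algorithms therefore have linear pseudo-regret, and by (2) linear expected regret. On the same instances, Theorem 11 gives pseudo-regret $O(\log T)$, and Theorem 6 gives expected regret $O(\sqrt{T\log T})$ in polynomial time.

## 7 Conclusion

We determined the minimax regret of online control against a benchmark that knows the noise values but not their order. The rates are those of bounded noise, with the realized root mean square in place of the noise bound. A controller can thus prepare for an outlier it has never seen, provided that it responds nonlinearly.

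We leave open whether the logarithmic rate can be attained in polynomial time and whether Theorem 6 has a high-probability version. Another open case is noise that is the sum of an exchangeable part and an adversarial part.

## Appendix A Proof of Theorem 6

We first prove a maximal inequality. It combines the martingale method for permutations (Maurey, 1979) with the usual smoothing of the maximum. Let $a^{(s,l)}$ denote the ordering $a$ with positions $s$ and $l$ exchanged.

**Lemma 14.** Let $F=(F_j)_{j\in\mathcal N}$ be a finite family of functions of the ordering, with $|\mathcal N|\ge2$. For $q\in[1,2]$,
$$\mathbb E_\pi\max_j(\mathbb E_\pi F_j-F_j)\le3(\log|\mathcal N|)^{1-1/q}V^{1/q},$$
where
$$V:=\sum_{s=1}^T\frac1{T-s+1}\sum_{l=s}^T\mathbb E_\pi\|F(a)-F(a^{(s,l)})\|_\infty^q.\qquad♢$$

*Proof.* Let $\mathcal F_s$ reveal the first $s$ entries of the permutation. Put $\Delta_s:=\mathbb E_\pi[F\mid\mathcal F_{s-1}]-\mathbb E_\pi[F\mid\mathcal F_s]$, so that $\sum_s\Delta_s=\mathbb E_\pi F-F$. Given $\mathcal F_s$, exchanging position $s$ with a uniform $l\in\{s,\dots,T\}$ arranges positions $s,\dots,T$ uniformly. Hence $\Delta_s$ is the average over $l\ge s$ of $\mathbb E_\pi[F(a^{(s,l)})-F(a)\mid\mathcal F_s]$. By Jensen's inequality, $\sum_s\mathbb E_\pi\|\Delta_s\|_\infty^q\le V$.

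For $\lambda>0$, let $\Psi(x):=\lambda^{-1}\log\sum_je^{\lambda x_j}\ge\max_jx_j$. Its gradient is a probability vector, and its second derivative in direction $\Delta$ is at most $\lambda\|\Delta\|_\infty^2$. Therefore
$$\Psi(x+\Delta)-\Psi(x)-\langle\nabla\Psi(x),\Delta\rangle\le\min\{2\|\Delta\|_\infty,\lambda\|\Delta\|_\infty^2\}\le2\lambda^{q-1}\|\Delta\|_\infty^q .$$
Summing along the martingale bounds the expected maximum by $\lambda^{-1}\log|\mathcal N|+2\lambda^{q-1}V$. The case $V=0$ is trivial. Otherwise, take $\lambda=(\log|\mathcal N|/V)^{1/q}$. ∎

**Reduction to finitely many gains.** We have $z_t^K=\sum_{s\le t}\Phi^K_{t-s}a_s$, where $\Phi_i^K:=\binom{I}{-K}A_K^i$ satisfies $\|\Phi_i^K\|\lesssim\rho^i$. The identity
$$A_K^i-A_{K'}^i=\sum_{j<i}A_K^jB(K'-K)A_{K'}^{i-1-j}$$
gives $\|\Phi_i^K-\Phi_i^{K'}\|\lesssim\rho^i\|K-K'\|$ on $\mathcal K$. Hence $|J_T(K)-J_T(K')|\lesssim T\hat\sigma^2\|K-K'\|$ for every ordering.

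Take a $(1/T)$-net $\mathcal N$ in $\mathcal K$ with $\log|\mathcal N|\lesssim\log T$, listing a gain twice if necessary so that $|\mathcal N|\ge2$. Then
$$\mathbb E_\pi[\mathrm{Regret}_T]\le\mathrm{Regret}_T^{\rm ro}+\mathbb E_\pi\max_{K\in\mathcal N}\big(\mathbb E_\pi J_T(K)-J_T(K)\big)+C\hat\sigma^2. \tag{11}$$

**Decomposition.** Define the cost of an isolated noise value under the actual and the reference costs:
$$\ell_s^K(w):=\sum_{t=s}^{T-1}c_t(\Phi^K_{t-s}w),\qquad\bar\ell^K(w):=\sum_{i\ge0}\bar c(\Phi_i^Kw).$$
Write $J_T(K)=\sum_{s=1}^T\bar\ell^K(a_s)+U_K+I_K$, where
$$U_K:=\sum_{s=1}^T(\ell_s^K-\bar\ell^K)(a_s),\qquad I_K:=J_T(K)-\sum_{s=1}^T\ell_s^K(a_s).$$
The first sum does not depend on the order, so it cancels in (11). We treat $U_K$ and $I_K$ separately.

**The term $U_K$.** Let $q:=p/2$, and set $d_t:=G_c$ for $t\ge T$. With $\bar d_s:=\sum_{i\ge0}\rho^{2i}d_{s+i}$, we have $|(\ell_s^K-\bar\ell^K)(w)|\lesssim\bar d_s\|w\|^2$. Jensen's inequality gives $\sum_{s=1}^T\bar d_s^{\,q}\lesssim1+\sum_{t<T}d_t^q$.

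Exchanging positions $s$ and $l$ changes $U_K$ by at most $C(\bar d_s+\bar d_l)(\|a_s\|^2+\|a_l\|^2)$. Since $\sum_s(T-s+1)^{-1}\lesssim\log T$, Lemma 14 applies with
$$V\lesssim\hat\sigma_p^p\Big(1+\sum_{t<T}d_t^q\Big)\log T.$$
This yields the second term of (5).

**The term $I_K$.** If $\|z'\|\le\|z\|$, Assumption 1 gives $|c_t(z+z')-c_t(z)|\le\frac32G_c\|z\|\|z'\|$ and $0\le c_t(z')\le\frac12G_c\|z\|\|z'\|$. By symmetry, for all $z,z'$,
$$|c_t(z+z')-c_t(z)-c_t(z')|\le2G_c\|z\|\|z'\|.$$
Apply this with $z=\Phi^K_{t-s}a_s$ and $z'=z_t^K-z$, and sum over $t\ge s$. It follows that replacing $a_s$ by zero changes $I_K$ by at most $C\beta_s(a)$, where
$$\beta_s(a):=\|a_s\|\sum_{j\ne s}\rho^{|s-j|}\|a_j\|.$$
The sequences $a$ and $a^{(s,l)}$ coincide once positions $s$ and $l$ are set to zero, and setting an entry to zero increases no $\beta_j$. Therefore
$$|I_K(a)-I_K(a^{(s,l)})|\lesssim(\beta_s+\beta_l)(a)+(\beta_s+\beta_l)(a^{(s,l)}).$$
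For $j\ne s$,
$$\mathbb E_\pi\big[\|a_s\|^2\|a_j\|^2\big]\le\frac{(T\hat\sigma^2)^2}{T(T-1)}\le2\hat\sigma^4,$$
so $\|\beta_s\|_\pi\lesssim\hat\sigma^2$. Lemma 14 applies with $q=2$ and $V\lesssim T\hat\sigma^4$, and gives $C\hat\sigma^2\sqrt{T\log T}$. Together with (11) and Theorem 4, this proves (5). ∎

## Appendix B Proof of Theorem 12

We draw the costs at random, independently of the order, and bound the mean of $\mathrm{Regret}_T^{\rm ro}$ from below. Some realization of the costs then attains the bound. For $t\ge1$, we have $x_{t,1}=W$ with probability $n/T$, and $nW^2/T=\hat\sigma^2$.

**(i)** Let $h$ be the Huber function
$$h(r):=\begin{cases}r^2/2,&|r|\le1/4,\\ |r|/4-1/32,&|r|>1/4.\end{cases}$$
Let $\xi_1,\dots,\xi_{T-2}$ be independent and uniform on $\{0,2\}$, and let $\xi_0=\xi_{T-1}=0$. Define
$$c_t(x,u):=W^2\big[\xi_th(u/W)+h(x_2/W)\big],\qquad f_t(k):=\xi_th(k)+h(1-k).$$
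By (10),
$$J_T\ge W^2\sum_{t=1}^{T-2}\mathbf 1_{x_{t,1}=W}\,f_t(-u_t/W),$$
with equality under any gain $(k,0)$.

The pair $(x_{t,1},u_t)$ is independent of $\xi_t$, and $h(k)+h(1-k)\ge2h(1/2)=3/16$ for all real $k$. The algorithm's mean cost is thus at least $\frac3{16}(T-2)\hat\sigma^2$.

Put $S:=\sum_{t=1}^{T-2}(\xi_t-1)$. Since $h(1/4)=1/32$ and $h(3/4)=5/32$,
$$\min_{k\in\{1/4,3/4\}}\mathbb E_\pi[J_T((k,0))]=\hat\sigma^2\Big(\frac{3(T-2)}{16}+\frac{3S}{32}-\frac{|S|}{16}\Big).$$
The mean regret is therefore at least $\hat\sigma^2\mathbb E|S|/16$. By Khintchine's inequality, $\mathbb E|S|\ge\sqrt{(T-2)/3}$, which proves (i).

**(ii)** Let $\vartheta$ be uniform on $[0,1]$. Given $\vartheta$, let $\xi_1,\dots,\xi_{T-2}$ be independent Bernoulli variables with mean $\vartheta$. Set $\theta_t:=1/4+\xi_t/2$ for these $t$, and $\theta_t:=1/2$ otherwise. Define
$$c_t(x,u):=x_1^2+(1-\theta_t)u^2+\theta_{t-1}x_2^2 .$$
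The term $x_1^2$ is the same for all controllers. Suppose that $1\le t\le T-2$, $x_{t,1}=W$, and $u_t=-kW$. Then $u_t$ and $x_{t+1,2}$ together cost
$$W^2\big[(1-\theta_t)k^2+\theta_t(1-k)^2\big]=W^2\big[(k-\theta_t)^2+3/16\big].$$

Of the variables $\xi_j$, the algorithm knows only $\xi_{1:t-1}$ at time $t$. The posterior of $\vartheta$ is a beta distribution whose variance has mean $1/(6(t+1))$, and $\mathbb E[\vartheta(1-\vartheta)]=1/6$. Hence the algorithm's choice of $k$ satisfies
$$\mathbb E(k-\theta_t)^2\ge\tfrac14\,\mathbb E\,\mathrm{Var}(\xi_t\mid\xi_{1:t-1})=\frac1{24}+\frac1{24(t+1)}.$$
The gain $k=1/4+\vartheta/2$ achieves $1/24$. It pays nothing for $u_t$ and $x_{t+1,2}$ when $x_{t,1}=0$, and its last input costs at most $\hat\sigma^2$ on average. The mean regret is therefore at least
$$\hat\sigma^2\Big(\frac1{24}\sum_{t=1}^{T-2}\frac1{t+1}-1\Big),$$
which proves (ii). ∎

**Remark 1.** Take $n=1$ in part (i). A benchmark that knows the time $t\in\{1,\dots,T-2\}$ at which the outlier enters the state can minimize $f_t$ alone. It thereby gains at least $W^2/16$ on average. Hence some costs force $\mathbb E_\pi[\mathrm{Regret}_T]\ge(T-2)\hat\sigma^2/16$, and the second term of (5) cannot be dropped. ♢

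## Appendix C Proof of Theorem 13

Let $W:=\frac47T^{1/p}$. With $h$ as in Appendix B, use in every round the cost
$$c(x,u):=\tfrac12(\|x\|^2+u^2)+W^2h(x_2/W).$$
By (10),
$$J_T=\frac12\sum_{t=0}^{T-1}x_{t,1}^2+\sum_{t=0}^{T-2}\phi(x_{t,1},u_t)+\frac12u_{T-1}^2,$$
where
$$\phi(\zeta,u):=\frac{u^2+(\zeta+u)^2}2+W^2h\Big(\frac{\zeta+u}W\Big).$$
The first sum does not depend on the controller. The function $\phi(\zeta,\cdot)$ is $2$-strongly convex, so it exceeds its minimum by at least $(u-u^*(\zeta))^2$, where $u^*(\zeta)$ is its minimizer. Differentiation gives
$$u^*(0)=0,\qquad u^*(\pm3W/4)=\mp W/2,\qquad u^*(\pm7W/4)=\mp W.$$

Consider two distributions, under both of which $\zeta_t=0$ with probability $1-1/T$. Otherwise $\zeta_t=\pm3W/4$ under the first and $\zeta_t=\pm7W/4$ under the second, with a uniform sign. Both satisfy $\mathbb E|\zeta_t|^p\le1$.

The gains $(2/3,0)$ and $(4/7,0)$ belong to $\mathcal K$. They apply $u^*(x_{t,1})$ in every round under the first and the second distribution, respectively. In both cases, the pseudo-regret is therefore at least
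$$\sum_{t=1}^{T-2}\mathbb E\big(u_t-u^*(\zeta_{t-1})\big)^2-\frac{W^2}{2T}. \tag{12}$$

Fix $t$. The event $\zeta_0=\dots=\zeta_{t-2}=0$ has the same probability under both distributions, and this probability is at least $1/e$. On this event, an affine algorithm applies $u_t=v-k\zeta_{t-1}$. The pair $(v,k)$ is independent of $\zeta_{t-1}$ and has the same distribution in both cases. Averaging over the sign removes the cross term with $v$. Hence the two versions of the $t$th summand in (12) add up to at least
$$\frac{W^2}{eT}\min_{k\in\mathbb R}\Big[\Big(\frac{3k}4-\frac12\Big)^2+\Big(\frac{7k}4-1\Big)^2\Big]=\frac{W^2}{232\,eT}.$$
The two pseudo-regrets thus add up to at least $W^2\big(\frac{T-2}{232\,eT}-\frac1T\big)$. For $T\ge T_0$, one of them is at least $b\,T^{2/p}$. ∎
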